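# Multiple Decomposition Approximates CP Tensors at Asymptotically Equal Storage Exactly from Order Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multiple decomposition of Yang, Zheng and Bai writes an $N$th-order tensor as a product of $N$ factor tensors. They showed that short dimensions $R$ suffice for every tensor of CP rank $R$. The mode unfoldings only force short dimensions $R^{1/(N-1)}$, the value at which the two formats have equal storage. We determine the orders in which this value is asymptotically sufficient, when approximation to arbitrary accuracy is allowed. For $N\ge6$, every tensor of CP rank $R$ is a limit of Multiple products with short dimensions $\lfloor R^{1/(N-1)}\rfloor+2$, which is optimal to within one for $R\ge2$. For $N=4$ and $N=5$, a constant factor of extra storage is necessary in the worst case, as was known for $N=3$. The first result comes from an explicit partial Latin hypercube. For the second, we reduce arbitrary limits to partial Latin hypercubes without fractional trades, and prove that these cannot be nearly complete in order five.

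## 1. Introduction

Low-rank decompositions are a basic tool for compressing multi-dimensional data, and a new format is usually measured against the CANDECOMP/PARAFAC (CP) decomposition [1]. Qi *et al.* [2] introduced the triple decomposition of third-order tensors. Recently, Yang, Zheng and Bai [3] extended it to all orders $N\ge3$ under the name Multiple decomposition. Each of its $N$ factor tensors has one long dimension and $N-1$ short dimensions.

By [3, Theorem 3.4], a tensor of CP rank $R$ has a Multiple decomposition with short dimensions $r=R$. This stores $R^{N-1}$ numbers per long index, whereas CP stores $R$. The mode unfoldings only require $r^{N-1}\ge R$. It is therefore natural to ask whether Multiple decomposition can match CP with essentially the same storage. Since these decompositions are computed by minimizing a fitting error, we allow approximation to arbitrary accuracy. Let $\beta_N(r)$ be the largest $R$ such that every $N$th-order tensor of CP rank at most $R$ is a limit of Multiple products with all short dimensions $r$. The question is whether $\beta_N(r)/r^{N-1}\to1$.

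In algebraic complexity, $\beta_N(r)$ is the border subrank of the generalized matrix product tensor that arises in hyperclique detection [4]. For $N=3$ this is matrix multiplication. Strassen [5] proved $\beta_3(r)\ge\lceil3r^2/4\rceil$, and Kopparty, Moshkovitz and Zuiddam [6] proved equality by means of geometric rank. Vrana and Christandl [7] extended Strassen's construction to all hypergraphs, which gives $\beta_N(r)=\Theta_N(r^{N-1})$. Their construction keeps one hyperplane section of the index grid. The central section has leading constant $11/20$ at $N=6$, and this constant tends to zero as $N$ grows. Chang, Gesmundo and Zuiddam [8] treated a different generalization, iterated matrix multiplication, where a constant factor is lost in every order. For $N\ge4$, we know of no earlier result deciding whether $\beta_N(r)/r^{N-1}\to1$.

The main contributions are the following.

- For $N\ge6$ and $r\ge2$, we construct approximations showing that $\beta_N(r)\ge r^{N-1}-\frac34r^{N-2}$.
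- For $N\ge4$, we prove that arbitrary limits can be replaced by combinatorial ones. The shortfall from $r^{N-1}$ grows by a factor of at most $44N^4$.
- For $N\in\{4,5\}$ and $r\ge2$, we prove $\beta_N(r)\le(1-c)r^{N-1}$ with an absolute, though very small, constant $c>0$. Thus the ratio tends to one if and only if $N\ge6$.

Section 2 fixes the notation. Section 3 states the main results and gives the construction. Section 4 contains the reduction, Section 5 treats orders four and five, and Section 6 concludes.

## 2. Preliminary

Tensors are real unless stated otherwise, and $\times_n$ is the mode-$n$ product. We write $\mathcal I_R$ for the $R\times\cdots\times R$ tensor of order $N$ with ones on the diagonal and zeros elsewhere. The indicator function of a set $S$ is $1_S$.

**Definition 2.1 (CP decomposition [1]).** A tensor $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ has CP rank at most $R$ if $\mathcal X=\mathcal I_R\times_1\mathbf A_1\cdots\times_N\mathbf A_N$ with $\mathbf A_n\in\mathbb R^{I_n\times R}$. If all $\mathbf A_n$ have full column rank, we call $\mathcal X$ an *independent CP tensor of rank $R$*.

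**Definition 2.2 (Multiple decomposition [3]).** Let $\mathcal A_n$ have size $r_1\times\cdots\times r_{n-1}\times I_n\times r_{n+1}\times\cdots\times r_N$. The *Multiple product* with short dimensions $(r_1,\dots,r_N)$ is
$$
[\mathcal A_1\cdots\mathcal A_N]_{i_1\cdots i_N}=\sum_{p_1,\dots,p_N}\ \prod_{n=1}^N(\mathcal A_n)_{p_1\cdots p_{n-1}i_np_{n+1}\cdots p_N}.
$$
Its *storage* is $\sum_nI_n\prod_{k\ne n}r_k$. The *border generalized triple rank* $\underline{\mathrm{GTriRank}}(\mathcal X)$ is the least $r$ such that $\mathcal X$ is a limit of Multiple products with short dimensions $(r,\dots,r)$.

A mode-$n$ product can be absorbed into $\mathcal A_n$. Hence, if $\mathcal I_R$ is a limit of Multiple products with given short dimensions, so is every tensor of CP rank at most $R$. By using left inverses, an independent CP tensor of rank $R$ admits exactly the same short dimensions as $\mathcal I_R$. Consequently,
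$$
\beta_N(r)=\max\{R:\underline{\mathrm{GTriRank}}(\mathcal I_R)\le r\}.
$$
The mode-$n$ unfolding of a Multiple product has rank at most $\prod_{k\ne n}r_k$, and this bound passes to limits. In particular $\beta_N(r)\le r^{N-1}$. Short dimensions can always be increased by padding with zeros.

From now on $r\ge2$ and $\Omega=\{0,\dots,r-1\}^N$. A *line in direction $n$* is obtained by fixing all coordinates except the $n$th. Let $F_n$ be the set of these lines, let $F=\bigcup_nF_n$, and let $\ell_n(p)\in F_n$ be the line through $p$. For $Z\subseteq\Omega$ and functions $f_n$ on $F_n$, put
$$
M_Z(f_1,\dots,f_N)=\sum_{p\in Z}\prod_{n=1}^Nf_n(\ell_n(p)),\qquad M=M_\Omega .
$$
When all short dimensions equal $r$, the $i$th slice of $\mathcal A_n$ along its long mode is a function $f_{n,i}$ on $F_n$, and
$$
[\mathcal A_1\cdots\mathcal A_N]_{i_1\cdots i_N}=M(f_{1,i_1},\dots,f_{N,i_N}).\tag{2.1}
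$$

We use two standard results.

**Lemma 2.3 (limits along curves; see [9, Chapter 20]).** Let $\phi:\mathbb C^a\to\mathbb C^b$ be a polynomial map, and let $z$ lie in the closure of its image. Then there is $x\in\mathbb C((t))^a$ with $\phi(x)\in z+t\,\mathbb C[[t]]^b$.

**Lemma 2.4 (slice rank of a diagonal tensor [10]).** Let $R\le D$. If the form $U(x_1,\dots,x_N)=\sum_{i=1}^R\prod_nx_{n,i}$ vanishes on $Y_1\times\cdots\times Y_N$ for subspaces $Y_n\subseteq\mathbb C^D$, then $\sum_n\operatorname{codim}Y_n\ge R$.

## 3. The relation between the Multiple and CP decompositions

In this section, we first state the main results. We then introduce exposed codes and construct a nearly complete one in order six.

### 3.1. Main results

**Theorem 3.1.** There is an absolute constant $c\in(0,2/9]$ such that the following hold for all $r\ge2$.

1. If $N\ge6$, then $r^{N-1}-\frac34r^{N-2}\le\beta_N(r)<r^{N-1}$.
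2. If $N\in\{4,5\}$, then $\beta_N(r)\le(1-c)r^{N-1}$.

The upper bounds remain valid when complex factor tensors are allowed.

The proof is completed in Section 5.3. The theorem has the following consequence for storage, which also covers unequal short dimensions.

**Corollary 3.2.** Let $R\ge2$ and $m=\lfloor R^{1/(N-1)}\rfloor$.

1. If $N\ge6$, every tensor $\mathcal X$ of CP rank at most $R$ satisfies $\underline{\mathrm{GTriRank}}(\mathcal X)\le m+2$. The corresponding storage is $(1+O_N(R^{-1/(N-1)}))\,R\sum_nI_n$. Independent CP tensors of rank $R$ satisfy $\underline{\mathrm{GTriRank}}(\mathcal X)\ge m+1$.
2. If $3\le N\le5$ and an independent CP tensor of rank $R$ and size $I\times\cdots\times I$ is a limit of Multiple products with short dimensions $(r_1,\dots,r_N)$, then their storage is at least $(1+c/25)NIR$.

*Proof.* For the first part, Theorem 3.1 gives $\beta_N(m+2)\ge(m+1)^{N-1}>R$. It also gives $\beta_N(m)<R$ if $m\ge2$, and $\beta_N(1)=1<R$.

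For the second part, the bound $\beta_N(r)\le(1-c)r^{N-1}$ also holds for $N=3$, because $\beta_3(r)=\lceil3r^2/4\rceil\le7r^2/9$ by [6]. Put $D_n=\prod_{k\ne n}r_k\ge R$ and write $\sum_nD_n=(1+\xi)NR$. Then $D_n\le(1+N\xi)R$ and $r_k/r_n=D_n/D_k\le1+N\xi$. Padding to $r=\max_kr_k\ge2$ gives
$$
R\le(1-c)r^{N-1}\le(1-c)(1+N\xi)^NR\le e^{N^2\xi-c}R .
$$
Hence $\xi\ge c/25$. ∎

### 3.2. Exposed codes

For $y:F\to\mathbb R$, write $\hat y(p)=\sum_ny(\ell_n(p))$. The functions $\hat y$ are exactly the sums of functions that each omit at least one coordinate.

**Definition 3.3.** A *code*, or partial Latin hypercube, is a set $L\subseteq\Omega$ with at most one point on each line. It is *exposed* if it is the zero set of a nonnegative function $\hat y$. A *trade* of $L$ is a nonzero function $\tau:\Omega\to\mathbb R$ that sums to zero on every line and is nonnegative outside $L$. Let $\lambda_N(r)$ be the largest size of an exposed code.

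**Lemma 3.4.** A code is exposed if and only if it has no trade. In particular, subsets of exposed codes are exposed.

*Proof.* A function sums to zero on every line exactly when it is orthogonal to all $\hat y$. If $\hat y$ exposes $L$ and $\tau$ is a trade, then $\langle\tau,\hat y\rangle=0$ forces $\tau=0$ outside $L$. The line sums then force $\tau=0$, a contradiction.

Suppose $L$ is not exposed. By Gordan's theorem of the alternative, there is a nonzero $\tau_0\ge0$, supported outside $L$, that is orthogonal to every $\hat y$ vanishing on $L$. Thus $\langle\tau_0,\hat y\rangle$ depends only on $\hat y|_L$. It therefore equals $\langle\tau_1,\hat y\rangle$ for some $\tau_1$ supported on $L$, and $\tau_0-\tau_1$ is a trade.

Finally, a trade of a subset of $L$ is also a trade of $L$. ∎

The first inequality below is the usual combinatorial degeneration argument [5, 7].

**Lemma 3.5.** We have $\beta_N(r)\ge\lambda_N(r)$ and $\lambda_{N+1}(r)\ge r\lambda_N(r)$.

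*Proof.* Let $\hat y$ expose $L=\{p^1,\dots,p^R\}$. For $t>0$, let $f_{n,i}$ take the value $t^{y(\ell)}$ at $\ell=\ell_n(p^i)$ and vanish elsewhere. The entry (2.1) equals $t^{\hat y(p)}$ if the lines $\ell_n(p^{i_n})$ meet in a point $p$, and is zero otherwise. As $t\to0$, it tends to $1$ if these lines meet in a point of $L$, and to $0$ otherwise. Since $L$ is a code, the first case occurs exactly when $i_1=\cdots=i_N$. The limit is therefore $\mathcal I_R$.

The map $(p_1,\dots,p_{N+1})\mapsto(p_1,\dots,p_{N-1},\,(p_N+p_{N+1})\bmod r)$ sends each line bijectively onto a line. The preimage of $L$ is thus a code of size $r|L|$. It is exposed by the pullback of $\hat y$. ∎

### 3.3. The construction in order six

Put $q=2r+1$. For $u\in\{0,\dots,r-1\}^3$, let $s(u)\in\mathbb Z_q$ be the residue of $u_1+u_2+u_3$.

**Lemma 3.6.** For every $a\in\mathbb Z_q$, the set $\{u:s(u)=a\}$ is an exposed code in order three.

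*Proof.* The set is a code because $q>r$. Take $0\le a<q$, and let $h_k=1$ if $u_k>a$ and $h_k=0$ otherwise. Consider
$$
(u_1+u_2+u_3-a-qh_1)^2+(h_1-h_2)^2+(h_2-h_3)^2 .
$$
After expansion, each term involves at most two coordinates. If the expression vanishes, then $s(u)=a$.

Conversely, if $s(u)=a$, the coordinate sum is $a$ or $a+q$. In the first case all $h_k=0$. In the second case $u_k\ge a+q-2(r-1)>a$, so all $h_k=1$. The expression vanishes in both cases. ∎

**Theorem 3.7.** For $N\ge6$ and $r\ge2$, we have $\lambda_N(r)\ge r^{N-1}-\frac34r^{N-2}$.

*Proof.* By Lemma 3.5 it suffices to treat $N=6$. Write points as $(u,v)$, where $u$ and $v$ have three coordinates each. For $j\in\mathbb Z_q$, let $G_j$ be the bipartite graph on two copies of $\mathbb Z_q$ with edges
$$
\{(a,b):a-b\in\{j,\ j+r\}\}.
$$
Since $\gcd(r,q)=1$, this graph is a single cycle with $2q$ edges. Let $L_j$ be the set of points $(u,v)$ such that $(s(u),s(v))$ is an edge of $G_j$.

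Along a line, $s(u)-s(v)$ runs through $r$ consecutive residues. These cannot include both $j$ and $j+r$, so $L_j$ is a code. Each point belongs to two of the sets $L_j$, so $|L_j|\ge2r^6/q$ for some $j$.

Delete an edge of this $G_j$ that carries the fewest points, together with those points. There remain a path $P$ and a code $L$ with
$$
|L|\ge\frac{2r^6}{q}\Big(1-\frac1{2q}\Big)=r^5\Big(1-\frac1q\Big)\Big(1-\frac1{2q}\Big)\ge r^5-\frac34r^4 .
$$

Suppose that $L$ has a trade $\tau$. The pairs $(s(u),s(v))$ with $\tau(u,v)<0$ form a nonempty set $P'$ of edges of $P$. Fix such a point $(u,v)$. The function $\tau(\cdot,v)$ is nonzero and has zero line sums. By Lemmas 3.4 and 3.6, it is not a trade of $\{u':s(u')=s(u)\}$. Hence $\tau(u',v)<0$ for some $u'$ with $s(u')\ne s(u)$.

The same argument applies to $\tau(u,\cdot)$. Thus both endpoints of every edge of $P'$ have degree at least two in $P'$. This is impossible inside a path, so $L$ is exposed. ∎

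**Remark 3.8.** Deleting one edge costs only an $O(1/r)$ fraction of the points, but its effect spreads around the whole cycle. This mechanism is inspired by spatial coupling in coding theory [11].

## 4. From arbitrary limits to exposed codes

A limit of Multiple products may use dense factor tensors and cancellation. In this section, we show that for $N\ge4$ this freedom reduces the shortfall from $r^{N-1}$ by at most a factor depending on $N$.

**Theorem 4.1.** Let $N\ge4$ and $r\ge2$. If $\mathcal I_R$ is a limit of real or complex Multiple products with all short dimensions $r$, then
$$
r^{N-1}-\lambda_N(r)\le44N^4\,(r^{N-1}-R).
$$

### 4.1. Two auxiliary lemmas

For an $N$-linear form $T$, let $\operatorname{rk}T$ be the rank of the unfolding that separates modes $1,2$ from modes $3,\dots,N$. The first lemma uses a leading-term argument, in the spirit of [12].

**Lemma 4.2.** Let $N\ge4$ and $Z\subseteq\Omega$. Let $T$ be the restriction of $M_Z$ to subspaces $Y_n\subseteq\mathbb C^{F_n}$ of codimension at most $h$. Then there is $B\subseteq F$, with at most $h$ lines in each direction, that covers all but at most $\operatorname{rk}T$ points of $Z$.

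*Proof.* Choose real numbers $\mu_{nk}$, $n\ne k$, with $\sum_{n\ne k}\mu_{nk}=0$ for each $k$. For a generic choice and each fixed $n$, the numbers $\sum_{k\ne n}\mu_{nk}p_k$ are distinct for distinct lines $\ell_n(p)$. Let $G_n(x)$ multiply the coordinate $\ell_n(p)$ by $\exp(x\sum_{k\ne n}\mu_{nk}p_k)$. Together these maps preserve $M_Z$.

An echelon basis of $Y_n$ shows that $G_n(x)Y_n$ converges, as $x\to\infty$, to a coordinate subspace of the same dimension. Let $B$ consist of the omitted coordinates. Rank cannot increase in the limit, so the restriction of $M_Z$ to these coordinate subspaces has $\operatorname{rk}$ at most $\operatorname{rk}T$.

Two lines of different directions share at most one point. Since $N\ge4$, the unfolding of this restriction has at most one nonzero entry in each row and column. Its rank is therefore the number of points of $Z$ not covered by $B$. ∎

Put $K=\mathbb C((t))$ and $O=\mathbb C[[t]]$. A *lattice* in a finite-dimensional $K$-space is the $O$-span of a basis. For a lattice $X$ and a subspace $V$, the module $V\cap X$ is a direct summand of $X$. Hence its reduction modulo $t$ embeds in $X/tX$ and has dimension $\dim_KV$.

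For lattices $X,Y$, let $g(X,Y)$ be the least number of generators of $X/(X\cap Y)$. Over $O$, the number of generators does not increase on passing to a submodule or a quotient, and it is subadditive in extensions. Applying this to $X/(X\cap Y\cap Y')$ gives
$$
g(X,Y')\le g(X,Y)+g(Y,Y').\tag{4.1}
$$

The next lemma is a version for lattices of the known principle that an almost invariant object is close to an invariant one; see [13, 14] and the references there. We include a proof of the form that we need.

**Lemma 4.3.** Let a finite group $\Gamma$ act $K$-linearly, and let $\Lambda$ be a lattice with $g(\Lambda,\gamma\Lambda)\le\kappa$ for all $\gamma\in\Gamma$. Then there are a $\Gamma$-invariant lattice $\Lambda^0$ and a subspace $V$ of codimension at most $4\kappa$ such that $V\cap\Lambda=V\cap\Lambda^0$.

*Proof.* Note that also $g(\gamma\Lambda,\Lambda)=g(\Lambda,\gamma^{-1}\Lambda)\le\kappa$. Let $v$ be an integer-valued function on lattices with $v(X)-v(Y)=\dim_{\mathbb C}X/Y$ whenever $Y\subseteq X$. Define
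$$
\operatorname{dist}(X,Y)=2v(X+Y)-v(X)-v(Y)=v(X)+v(Y)-2v(X\cap Y).
$$
This equals $\dim_{\mathbb C}(X+Y)/(X\cap Y)$. Let $\Phi(X)$ be the average of $\operatorname{dist}(X,\gamma\Lambda)$ over $\Gamma$. The function $\Phi$ is $\Gamma$-invariant and attains its minimum.

Since $(X\cap X')+Y\subseteq(X+Y)\cap(X'+Y)$, we have
$$
\Phi(X+X')+\Phi(X\cap X')\le\Phi(X)+\Phi(X').
$$
So a sum of minimizers is a minimizer. Summing an orbit gives an invariant minimizer $\Lambda^0$.

First take $X=\{x\in\Lambda+\Lambda^0:tx\in\Lambda^0\}$, so that $\dim X/\Lambda^0=g(\Lambda,\Lambda^0)$. The module $(X+\gamma\Lambda)/(\Lambda^0+\gamma\Lambda)$ is killed by $t$ and is a subquotient of $\Lambda/(\Lambda\cap\gamma\Lambda)$. Its dimension is thus at most $\kappa$, and
$$
0\le\Phi(X)-\Phi(\Lambda^0)\le2\kappa-g(\Lambda,\Lambda^0).
$$

Next take $X=(\Lambda\cap\Lambda^0)+t\Lambda^0$, so that $\dim\Lambda^0/X=g(\Lambda^0,\Lambda)$. The module $(\Lambda^0\cap\gamma\Lambda)/(X\cap\gamma\Lambda)$ is killed by $t$ and is a subquotient of $\gamma\Lambda/(\gamma\Lambda\cap\Lambda)$. The second formula for $\operatorname{dist}$ now gives $g(\Lambda^0,\Lambda)\le2\kappa$.

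By the elementary divisor theorem, there is a basis $(b_j)$ of $\Lambda$ such that $(t^{a_j}b_j)$ is a basis of $\Lambda^0$. The two bounds say that at most $2\kappa$ exponents are positive and at most $2\kappa$ are negative. Let $V$ be spanned by the $b_j$ with $a_j=0$. ∎

### 4.2. Proof of Theorem 4.1

Put $D=r^{N-1}$, $\Delta=D-R\ge0$ and $W_n=K^{F_n}$. By Lemma 2.3, there are $f_{n,i}\in W_n$, $1\le i\le R$, for which (2.1) has entries in $O$ and reduces to $\mathcal I_R$ modulo $t$. For each $n$ these vectors are independent, because the mode-$n$ unfolding has rank $R$.

Extend them to a basis of $W_n$, multiply the added vectors by a large power of $t$, and let $\Lambda_n$ be the resulting lattice. Then $M$ takes values in $O$ on $\prod_n\Lambda_n$. Its reduction on the spaces $\Lambda_n/t\Lambda_n=\mathbb C^D$ is the form $U$ of Lemma 2.4.

**Step 1: the lattices are nearly diagonal.** Fix a coordinate $k$ and a set $A\subseteq\{0,\dots,r-1\}$. For $n\ne k$, split $W_n=W_n^+\oplus W_n^-$ according to whether the $k$th coordinate of a line lies in $A$. The dimensions of these summands do not depend on $n$.

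Let $X_n^\pm\subseteq\mathbb C^D$ be the reduction of $W_n^\pm\cap\Lambda_n$. Let $S_n^\pm$ be the set of indices $i\le R$ whose coordinate is not identically zero on $X_n^\pm$. Then $|S_n^\pm|\ge\dim X_n^\pm-\Delta$.

For distinct $n,m\ne k$, the form $M$ vanishes whenever its $n$th argument lies in $W_n^+$ and its $m$th lies in $W_m^-$. Reduce modulo $t$ and put the $i$th basis vector in all other arguments. This shows that $S_n^+\cap S_m^-=\emptyset$.

Given $n\ne k$, we can choose $m,l$ with $k,n,m,l$ distinct, because $N\ge4$. The sets $S_n^+\cap S_n^-$, $S_m^+$ and $S_l^-$ are pairwise disjoint, so
$$
|S_n^+\cap S_n^-|\le R-(D-2\Delta)=\Delta .
$$
Hence $\dim(X_n^+\cap X_n^-)\le2\Delta$, and $X_n^++X_n^-$ has codimension at most $2\Delta$. By Nakayama's lemma, $\Lambda_n$ is generated by the two modules $W_n^\pm\cap\Lambda_n$ and $2\Delta$ further vectors. The operator $\gamma$ equal to $\pm1$ on $W_n^\pm$ therefore satisfies $g(\Lambda_n,\gamma\Lambda_n)\le2\Delta$.

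As $k\ne n$ and $A$ vary, these operators generate a finite group $\Gamma_n$. Each element is a product of $N-1$ of them, so by (4.1) Lemma 4.3 applies with $\kappa=2(N-1)\Delta$.

Each coordinate projection of $W_n$ is a product of operators $(1+\gamma)/2$. A $\Gamma_n$-invariant lattice thus has the form
$$
\Lambda_n(y)=\bigoplus_{\ell\in F_n}t^{y(\ell)}O\,e_\ell ,
$$
where $e_\ell$ is the standard basis vector. We obtain $y:F\to\mathbb Z$ and subspaces $V_n\subseteq W_n$ with
$$
V_n\cap\Lambda_n=V_n\cap\Lambda_n(y),\qquad\operatorname{codim}V_n\le h:=8(N-1)\Delta .
$$

**Step 2: the weights can be made to have nonnegative sums.** Choose $z:F\to\mathbb Z_{\ge0}$ minimizing $\sum_\ell z(\ell)$ subject to $\hat y+\hat z\ge-1$. Let $Z_0$ be the set of points where equality holds.

On the lattices $\Lambda_n(y+z)$, the form $tM$ takes values in $O$ and reduces to $M_{Z_0}$. This reduction vanishes on the reductions of the modules $V_n\cap\Lambda_n(y+z)$, since these modules lie in $\Lambda_n$. By Lemma 4.2, $Z_0$ is covered by a set $B$ with at most $h$ lines per direction. Thus $y'=y+z+1_B$ satisfies $\widehat{y'}\ge0$.

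Let $J_n$ be the support of $z$ in $F_n$. The function $z+1_B-1_{J_n}$ is admissible in the minimization, so $|J_n|\le|B|\le Nh$. Hence $y'$ differs from $y$ on at most $(N+1)h$ lines per direction. Let $V_n'$ consist of the vectors in $V_n$ that vanish on these lines. Then
$$
V_n'\cap\Lambda_n=V_n'\cap\Lambda_n(y'),\qquad\operatorname{codim}V_n'\le h':=(N+2)h .
$$

**Step 3: the zero set contains a large exposed code.** Let $Z$ be the zero set of $\widehat{y'}$, and let $T$ be the reduction of $M$ on the modules $V_n'\cap\Lambda_n$. Then $T$ is a restriction of both $U$ and $M_Z$, in each case to subspaces of codimension at most $h'$. In particular, $\operatorname{rk}T\le R$.

Lemma 4.2 gives a set $B'$, with at most $h'$ lines per direction, such that the set $Z'$ of uncovered points of $Z$ has size at most $R$. Let $s_n$ be the number of lines in direction $n$ that meet $Z'$.

The set $Z$ is covered by at most $s_n+Nh'$ lines. So $M_Z$, and hence $T$, vanishes on subspaces of total codimension at most $s_n+Nh'$. It follows that $U$ vanishes on subspaces of total codimension at most $s_n+2Nh'$. By Lemma 2.4,
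$$
R-2Nh'\le s_n\le|Z'|\le R .
$$

At most $2(|Z'|-s_n)\le4Nh'$ points of $Z'$ share a line in direction $n$ with another point of $Z'$. Increase $y'$ by one on $B'$ and on every line containing at least two points of $Z'$. The new zero set is an exposed code of size at least $R-(4N^2+2N)h'$. Therefore
$$
D-\lambda_N(r)\le\big(1+8(4N^2+2N)(N+2)(N-1)\big)\Delta\le44N^4\Delta .\qquad∎
$$

## 5. The obstruction in orders four and five

In this section, we show that a nearly complete code in order five has a trade. We first prove this for suitably regular codes, and then extract a regular subcode. Hatami and Qian [15] followed a similar plan for critical sets of Latin squares. Correcting an approximately uniform weighting is also a standard idea for fractional decompositions [16]. The additional difficulty here is that we must retain planes containing very few code points.

Until Section 5.3, let $N=5$. A *flat* is obtained by fixing some coordinates of $\Omega$. Flats of dimensions $2$, $3$ and $4$ are called *planes*, *cubes* and *hyperplanes*. Given a code $L$, a flat $Q$ of positive dimension is *active* if it meets $L$. Its *deficiency* is
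$$
d(Q)=1-\frac{|L\cap Q|}{r^{\dim Q-1}} .
$$
This is the fraction of inactive lines in any one direction of $Q$. If $Q$ is partitioned into parallel flats of positive dimension, then $d(Q)$ is the average of their deficiencies. Fix $\eta=10^{-4}$ and $\delta=\eta^6$.

**Definition 5.1.** A code is *regular* if every active cube $C$ satisfies the following conditions.

- (R1) $d(C)\le\delta$.
- (R2) Every active plane $Q\subset C$ has $1-d(Q)\ge d(C)^{1/6}$.
- (R3) No active line lies in two planes of $C$ that both have deficiency greater than $d(C)^{1/3}$.

### 5.1. Regular codes have trades

**Lemma 5.2.** Every nonempty regular code $L$ has a trade.

*Proof.* Let $X\supseteq L$ be the set of points whose five lines are all active. We will find a function that is positive on $X$, vanishes elsewhere, and has the same line sums as $r1_L$.

Call an active plane $Q$ *thin* if $d(Q)>\eta$. For such a plane put $\pi_Q=1-d(Q)$, and let $P_Q$ be the set of its points whose two lines in $Q$ are active. This is a $\pi_Qr\times\pi_Qr$ rectangle containing $X\cap Q$. Call an active line *ordinary* if it lies in no thin plane.

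Let $\ell$ be an active line, and let $Q'$ be the plane spanned by $\ell$ and another direction $j$. Exactly $d(Q')r$ points of $\ell$ have an inactive line in direction $j$. We record three estimates.

**(a)** If $\ell$ is ordinary, then $|\ell\setminus X|\le4\eta r$.

**(b)** If $\ell$ lies in a thin plane $Q$, then it lies in no other thin plane, and $|(\ell\cap P_Q)\setminus X|\le3\eta\pi_Qr$.

Indeed, let $Q'$ be another plane through $\ell$, and let $C$ be the cube spanned by $Q$ and $Q'$. Since $d(Q)>\eta\ge d(C)^{1/3}$, regularity gives
$$
d(Q')\le d(C)^{1/3}\le\eta\,d(C)^{1/6}\le\eta\pi_Q .
$$

**(c)** The sum of $1/\pi_Q$ over the thin planes that meet $\ell$ in exactly one point is at most $6\eta^4r$.

Indeed, the planes meeting $\ell$ in one point form six parallel families, each partitioning an active cube $C$. A family has at most $d(C)r/\eta$ thin members. By (R2), they contribute at most $d(C)^{5/6}r/\eta\le\eta^4r$.

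By (b), two thin planes through a point of $X$ share no direction. So each point of $X$ lies in at most two thin planes, and at least one of its five lines is ordinary. An ordinary line contains at least $(1-4\eta)r>1$ points of $X$. Hence $X\ne L$.

For a function $\xi$ on $\Omega$, let $\partial\xi(\ell)$ be its average on the line $\ell$. Define
$$
\nu=1_X\Big(1+\sum_{Q\text{ thin}}(\pi_Q^{-1}-1)1_Q\Big).
$$
By (a)–(c), we have $|\partial\nu-1|\le4\eta$ on active lines, and $\partial\nu=0$ on inactive lines. Also $\nu\ge1$ on $X$, and $\nu\ge1/\pi_Q$ on $X\cap Q$ for each thin $Q$.

Let $\mathcal B$ be the space of all $\partial\xi$ with $\xi$ supported on $X$. We claim that for each $\sigma\in\mathcal B$ with $\|\sigma\|_\infty\le1$, there is a function $\tau$ with
$$
|\tau|\le217\nu,\qquad\|\sigma-\partial\tau\|_\infty\le\tfrac12 .\tag{5.1}
$$

Write $\sigma=\partial\xi$, and let $E_k$ denote averaging over the $k$th coordinate. The function $\tau_1=\xi-\prod_{k=1}^5(\mathrm{Id}-E_k)\xi$ satisfies $\partial\tau_1=\sigma$. It is a signed sum of $31$ averages of values of $\sigma$, so $|\tau_1|\le31$. The residual
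$$
\sigma_1=\sigma-\partial(1_X\tau_1)=\partial\big((1-1_X)\tau_1\big)
$$
lies in $\mathcal B$. It is bounded by $31$ everywhere, and by $124\eta$ on ordinary lines.

Let $Q$ be a thin plane with directions $j,k$. The sums of $\sigma_1$ over its lines in these two directions agree, and $\sigma_1$ vanishes on inactive lines. So $\sigma_1$ has the same mean $m_Q$ over the active lines of $Q$ in either direction. Put
$$
\tau_Q(p)=1_{P_Q}(p)\,\frac{\sigma_1(\ell_j(p))+\sigma_1(\ell_k(p))-m_Q}{\pi_Q}.
$$
Then $|\tau_Q|\le93/\pi_Q$, and $\partial\tau_Q=\sigma_1$ on the lines of $Q$.

Set $\tau=1_X(\tau_1+\sum_{Q\text{ thin}}\tau_Q)$, so that $|\tau|\le(31+2\cdot93)\nu=217\nu$. By (a)–(c), the error $|\sigma-\partial\tau|$ is at most $124\eta+558\eta^4$ on ordinary lines, at most $279\eta+558\eta^4$ on the other active lines, and zero on inactive lines. This proves (5.1).

The error again lies in $\mathcal B$. Iterating (5.1) therefore writes every $\sigma\in\mathcal B$ as $\partial\tau$ with $|\tau|\le434\|\sigma\|_\infty\nu$. Apply this to $\sigma=\partial(r1_L-\nu)$, whose norm is at most $4\eta$. We obtain $|\tau|\le\nu/2$.

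The function $\nu+\tau-r1_L$ has zero line sums. It is nonnegative outside $L$ and positive on the nonempty set $X\setminus L$. It is therefore a trade. ∎

### 5.2. Nearly complete codes contain regular codes

**Lemma 5.3.** There is an absolute constant $\varepsilon>0$ such that every code in order five with $d(\Omega)\le\varepsilon$ contains a nonempty regular code.

*Proof.* Choose $\theta>0$ with $8960(2\theta)^{1/6}\le\delta/4$. In particular $3\theta\le\delta/2$. Then choose $\varepsilon>0$ so small that
$$
\frac{120\varepsilon}{\delta\theta}\le\theta,\qquad280\Big(\frac{120\varepsilon}{\delta\theta}\Big)^{7/6}\le\frac\varepsilon4 .\tag{5.2}
$$

We delete points by repeatedly applying the first applicable rule below. Activity and deficiency always refer to the current code. For a flat $Q$, let $a(Q)$ be its initial deficiency plus $r^{1-\dim Q}$ times the number of its points deleted so far by Rule 3.

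- **Rule 1.** If an active hyperplane contains more than $\theta r$ marked cubes, mark it and delete all its code points.
- **Rule 2.** If an active cube $C$ has $a(C)>\delta/2$, mark it and delete all its code points.
- **Rule 3.** If an active cube $C$ violates (R2) or (R3), delete one code point from an offending plane or line, and charge the deletion to $C$.

Each application deletes at least one point, so the process stops. We bound the total loss in three steps.

**Step 1: the effect of marking.** Write $a=a(\Omega)$. Let $br^2$ and $\zeta r$ be the numbers of marked cubes and hyperplanes, and let $b(H)r$ be the number of marked cubes in a hyperplane $H$. All these quantities are nondecreasing in time.

We have $\sum_Ca(C)=10r^2a$ and $\sum_Hb(H)=2rb$. The thresholds in Rules 1 and 2 give
$$
b\le\frac{20a}\delta,\qquad\zeta\le\frac{2b}\theta,\qquad z:=b+\zeta\le\frac{60a}{\delta\theta}.\tag{5.3}
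$$
A cube $C$ lies in two hyperplanes $H_1,H_2$. Put $e(C)=b(H_1)+b(H_2)$. Each hyperplane contains $4r$ cubes, so $\sum_Ce(C)=8r^2b$.

Let $C$ be active. Since there are only five directions, a marked cube that meets $C$ does so in a line or a plane. In the first case it removes at most one point of $C$. In the second case it lies in $H_1$ or $H_2$ and removes at most $r$ points. A marked hyperplane does not contain $C$, so it also removes at most $r$ points. Hence
$$
d(C)\le a(C)+e(C)+z.\tag{5.4}
$$
Whenever Rules 1 and 2 do not apply, every active cube has $a(C)\le\delta/2$ and $e(C)\le2\theta$. If moreover $a\le2\varepsilon$, then (5.2)–(5.4) give $d(C)\le\delta$.

**Step 2: the charges to one cube.** Let $d_C$ be the deficiency of $C$ just before its latest charge, and assume $d_C\le\delta$. We show that $C$ has received at most $14d_C^{7/6}r^2$ charges.

Just before the latest charge, every plane responsible for an (R2) charge to $C$ has deficiency at least $1/2$. The cube has three families of planes, so there are at most $6d_Cr$ such planes. Each contained fewer than $d_C^{1/6}r$ code points at its first charge. They account for at most $6d_C^{7/6}r^2$ charges.

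Next consider the (R3) charges made while $x/2<d(C)\le x$. Just before the last of them, all the planes involved have deficiency greater than $(x/2)^{1/3}$. Each family contains at most $2^{1/3}x^{2/3}r$ such planes. They determine at most $3\cdot2^{2/3}x^{4/3}r^2$ lines, and each line is charged at most once.

There are no violations while $d(C)=0$. Summing over $x=d_C,d_C/2,d_C/4,\dots$ gives at most $8d_C^{4/3}r^2$ charges from (R3), which proves the bound.

**Step 3: $a\le2\varepsilon$ throughout.** Initially $a\le\varepsilon$, and only Rule 3 changes $a$. Suppose that $a\le2\varepsilon$ just before an application of Rule 3, and let $a,b,z$ denote the values at that moment.

For each cube charged up to and including this application, let $d_C,a_C,e_C$ be the values just before its latest charge. By Step 1 and monotonicity,
$$
d_C\le\min\{\delta,\ a_C+e_C+z\},\qquad a_C\le\min\{\delta,a(C)\},\qquad e_C\le\min\{2\theta,e(C)\}.
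$$
Convexity gives $d_C^{7/6}\le2(a_C^{7/6}+e_C^{7/6}+z^{7/6})$. By Step 2 and (5.3), the new value of $a$ is at most
$$
\begin{aligned}
\varepsilon+14r^{-2}\sum_Cd_C^{7/6}
&\le\varepsilon+28\big(10\eta a+8(2\theta)^{1/6}b+10z^{7/6}\big)\\
&\le\varepsilon+560\eta\varepsilon+\frac{8960(2\theta)^{1/6}}\delta\,\varepsilon+280\Big(\frac{120\varepsilon}{\delta\theta}\Big)^{7/6}\le2\varepsilon .
\end{aligned}
$$

When the process stops, Step 1 gives (R1), and (R2) and (R3) hold because Rule 3 does not apply. The final code has $d(\Omega)\le a+b+\zeta\le2\varepsilon+\theta<1$, so it is nonempty. ∎

**Remark 5.4.** Estimate (5.4) explains the threshold. In order six, two cubes can have complementary directions and meet in a single point. A tiny fraction of the cubes of one type can then contain all the code points of a cube of the complementary type. The construction in Theorem 3.7 uses exactly such a pair of types.

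### 5.3. Proof of Theorem 3.1

The lower bound for $N\ge6$ follows from Lemma 3.5 and Theorem 3.7. A code $L$ of size $r^{N-1}$ meets every line, so it has the trade $1-r1_L$. Hence $\lambda_N(r)<r^{N-1}$, and Theorem 4.1 gives $\beta_N(r)<r^{N-1}$.

By Lemmas 3.4, 5.2 and 5.3, we have $\lambda_5(r)\le(1-\varepsilon)r^4$. Lemma 3.5 then gives $\lambda_4(r)\le(1-\varepsilon)r^3$. For $N\in\{4,5\}$, Theorem 4.1 yields
$$
r^{N-1}-\beta_N(r)\ge\frac{\varepsilon}{44\cdot5^4}\,r^{N-1}.
$$
We take $c=\varepsilon/(44\cdot5^4)$. Since Theorem 4.1 allows complex factors, so do both upper bounds. ∎

**Remark 5.5.** The constant $c$ obtained here is extremely small, and we have not optimized it. In the other direction, Strassen's exposed code [5] and Lemma 3.5 give $\beta_4(r)\ge\frac34r^3$. In order five, put $S=p_1+\cdots+p_5$. Every monomial of $(S-2r)^2(S-3r)^2$ omits a coordinate, and its zero set is a code. Counting its points gives $\beta_5(r)\ge(\frac{11}{12}-o(1))r^4$.

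## 6. Conclusion

We have determined the orders in which Multiple decomposition can approximate every CP tensor arbitrarily well with asymptotically the same storage. For $N\ge6$, the short dimension $R$ of [3] can be lowered to $\lfloor R^{1/(N-1)}\rfloor+2$, and at most one further unit can be saved in general. In orders four and five, as in order three, some tensors require a constant factor of extra storage, even with unequal short dimensions.

The construction concerns limits, and it places no bound on the entries of the factor tensors. It does not determine the short dimensions needed for exact decomposition. The optimal constants in orders four and five also remain open.
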